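# How Wide Must Robust Bilinear Factorization Be? Lower Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust bilinear factorization (RBF) method of Shang et al. replaces the SVD of an $m\times n$ matrix by one QR step on a factor with $d$ columns. Its analysis concludes that any width $d$ at least the rank of the solution suffices. We show that the required width depends on the sampling rate.

Suppose that the penalty grows by a factor of at most 1.1 per iteration, and that columns left undetermined by QR are drawn at random. Let at most a fraction $p$ of each row and column be observed, and let the trace norm have weight $\lambda\ge5\sqrt{pn}$. Then, below a width $d_0\asymp\min\{m,\lambda^2/(p^2n)\}$, with probability $1-e^{-\Omega(d_0)}$ the rank does not increase for $e^{\Omega(d_0)}$ iterations after the first, whatever the data. With the published initial penalty, all these iterates are zero. For $q\ge m$ random linear measurements, $m\ge25n$ and $\lambda=\sqrt m$, the corresponding requirement is $dq=\Omega(m^2)$. Related bounds hold for deterministic QR routines.

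Conversely, width $O(r/p^2)$ and a suitable schedule recover large, square, bounded, uncorrupted rank-$r$ matrices from random entries, when $r,p$ are fixed, $\lambda=\sqrt n$, and the matrix and its first $d$ rows are well conditioned. For a family of sign matrices and schedules we find the exact width at which the output switches from zero to exact recovery.

**Keywords:** robust matrix completion, compressive principal component pursuit, bilinear factorization, ADMM, lower bounds

## 1. Introduction

Many problems in computer vision, statistics and signal processing ask for a low-rank matrix given partial or corrupted data. Convex programs that combine the $l_1$-norm and the trace norm solve such problems exactly under standard assumptions. Examples are robust matrix completion (RMC) [4, 5] and compressive principal component pursuit (CPCP) [6]. Their usual solvers compute a large SVD in every iteration.

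The active subspace method of Liu and Yan [2] and the RBF method of Shang et al. [1] avoid this cost. They write the unknown as $UV^T$, where $U$ has $d$ orthonormal columns, and threshold the singular values of the thin factor $V$. An RMC iteration then costs $O(mnd)$, so the benefit depends on how small $d$ can be. Theorem 11 of [1] asserts near-optimality whenever $d$ is at least the rank $r$ of the convex solution.

We show that a much larger width can be necessary, even for clean data of rank one. The reason is that RBF thresholds before it takes its next power step. A direction absent from the iterate is seen only through the spare columns of $U$, which typically retain a fraction $\sqrt{d/m}$ of its length. If that part is below the threshold, it is erased before it can be amplified. The $l_1$ loss keeps the multipliers bounded, so waiting does not strengthen the signal.

Our contributions are the following. The precise assumptions are in Sections 2–4.

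1. With random spare columns, we bound from below the width at which the rank can grow. The bound holds for all data and covers both RMC and CPCP (Theorem 2).
2. From the published starting point, we prove lower bounds for the usual QR routine and for every data-independent alternative (Theorem 4).
3. For uncorrupted, well-conditioned matrices with bounded entries, we show that $r/p^2$ is the right order of the width when $\lambda=\sqrt n$ and the initial penalty is bounded. In one family we find the exact threshold (Theorem 5).
4. We give instances on which the objective value is $\Omega(\sqrt{m/d})$ times the optimum while the error terms of [1] are arbitrarily small.

Section 2 recalls the algorithms. Section 3 states the lower bounds, and Section 4 the matching upper bound. Section 5 draws consequences, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Background

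We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The map $\operatorname{clip}$ projects each entry onto $[-1,1]$, and $\operatorname{SVT}_\tau$ replaces each singular value $\sigma$ by $\max\{\sigma-\tau,0\}$. Let $J$ be the all-ones matrix, and let $E$ consist of the first $d$ columns of $I_m$.

Let $D\in\mathbb R^{m\times n}$ vanish outside the observed set $\Omega$. The convex RMC model is
$$\min_L\ f(L)=\|\mathcal P_\Omega(D-L)\|_1+\lambda\|L\|_*.\tag{1}$$
Put $L_k=U_kV_k^T$ and $P_k=D-S_k+Y_k/\alpha_k$, with $S_0=Y_0=0$. **Algorithm 1** of [1] is equivalent to
$$U_{k+1}^TU_{k+1}=I_d,\quad \operatorname{range}U_{k+1}\supseteq\operatorname{range}(P_kV_k),\quad V_{k+1}=\operatorname{SVT}_{\lambda/\alpha_k}(P_k^TU_{k+1}),\tag{2}$$
$$Y_{k+1}=\mathcal P_\Omega\operatorname{clip}\big(Y_k+\alpha_k(D-L_{k+1})\big),\qquad S_{k+1}=D-L_{k+1}-(Y_{k+1}-Y_k)/\alpha_k.\tag{3}$$
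Here $U_{k+1}$ is the Q factor of $P_kV_k$. By (3), $Y_k$ is a subgradient of $\|\mathcal P_\Omega(\cdot)\|_1$ at $S_k$.

In CPCP one observes the projection $\mathcal P_QD$ onto a subspace $Q$. **Algorithm 2** of [1] uses (2) with
$$\begin{aligned}P_k&=L_k+\mathcal P_Q(D-L_k-S_k)+Y_k/\alpha_k,\\ S_{k+1}&=A_k-\operatorname{clip}(\alpha_kA_k)/\alpha_k,\qquad A_k=S_k+\mathcal P_Q(D-L_{k+1}-S_k)+Y_k/\alpha_k,\\ Y_{k+1}&=Y_k+\alpha_k\mathcal P_Q(D-L_{k+1}-S_{k+1})=\mathcal P_Q\operatorname{clip}(\alpha_kA_k).\end{aligned}\tag{4}$$
We have divided the printed gradient steps by $\alpha_k$, as the thresholds $\lambda/\alpha_k$ and $1/\alpha_k$ require. In both algorithms, for $k\ge1$,
$$\alpha_k(P_k-L_k)=Z_k:=Y_k+\frac{\alpha_k}{\alpha_{k-1}}(Y_k-Y_{k-1}).\tag{5}$$

**Schedules.** Throughout, we assume $0<\alpha_{k+1}\le1.1\,\alpha_k$. This includes constant penalties and the capped geometric schedule of [1]. The *published start* is $V_0=0$ and $\alpha_0=1/\|P_0\|_F$. We work in exact arithmetic with fixed $d$. We ignore the stopping test except in Section 5.1.

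**Completions.** When $P_kV_k$ has rank less than $d$, (2) leaves some columns free. Let $F_k$ be an orthonormal basis of the orthogonal complement of $\operatorname{range}(P_kV_k)$ in $\operatorname{range}U_{k+1}$.

- Under *random completion*, given the past and $\alpha_k$, the range of $F_k$ is uniformly distributed among subspaces of its dimension orthogonal to $P_kV_k$.
- Under *standard completion*, $U_{k+1}=E$ whenever $V_k=0$, as in Householder QR. The choice is arbitrary in all other cases.

## 3. Our Lower Bounds

### 3.1. One QR Step

Let $\Pi_k$ be the orthogonal projector onto $\operatorname{range}V_k$. Define $R_k=(I-U_{k+1}U_{k+1}^T)P_k$ and $G_k=P_k-L_{k+1}-R_k$.

**Lemma 1.**

1. $G_k$ has rank at most $d$, $\|G_k\|_2\le\lambda/\alpha_k$, and $\langle G_k,L_{k+1}\rangle=(\lambda/\alpha_k)\|L_{k+1}\|_*$.
2. For every scalar $\beta$, $R_k=(I-U_{k+1}U_{k+1}^T)(P_k-\beta L_k)(I-\Pi_k)$. In particular, $L_{k+1}^TR_k=0$ and $R_kL_k^T=0$.
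3. If $k\ge1$ and $\|F_k^TZ_k\|_2\le\lambda$, then $\operatorname{rank}L_{k+1}\le\operatorname{rank}L_k$.

*Proof.* Part 1 follows from $L_{k+1}=\operatorname{SVT}_{\lambda/\alpha_k}(U_{k+1}U_{k+1}^TP_k)$. Part 2 follows from the range condition in (2) and $L_k(I-\Pi_k)=0$.

In the same way, (5) gives $F_k^TP_k=F_k^TZ_k(I-\Pi_k)/\alpha_k$. Let $s=\operatorname{rank}(P_kV_k)\le\operatorname{rank}L_k$. Then $\sigma_{s+1}(U_{k+1}^TP_k)\le\|F_k^TP_k\|_2\le\lambda/\alpha_k$, so at most $s$ singular values survive thresholding. ∎

### 3.2. Random Completion

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds in each of two settings.

- **(RMC)** $\Omega$ is nonempty and has at most $pn$ entries per row and $pm$ per column. Also $\lambda\ge5\sqrt{pn}$ and $d_0=c\min\{m,\lambda^2/(p^2n)\}$.
- **(CPCP)** $Q$ is Haar distributed with dimension $q\ge m\ge n$, and lies outside an exceptional set of probability at most $e^{-m}$. Also $\lambda\ge5\sqrt n$ and $d_0=c\min\{m,\lambda^2m/q\}$.

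Use random completion and a width $d\le d_0$. For all data, initial factors and schedules, with probability at least $1-2Te^{-d_0/2}$,
$$\operatorname{rank}L_T\le\dots\le\operatorname{rank}L_1\le\#\{i:\sigma_i(P_0)>\lambda/\alpha_0\}.$$
With the published start, this gives $L_1=\dots=L_T=0$.

One may try to escape the theorem by taking $\alpha_0$ large. A single gross error defeats this.

**Corollary 3.** In the RMC setting of Theorem 2, use random completion, $d\le d_0$ and $V_0=0$. Let $\operatorname{rank}M\ge2$, $(i,j)\in\Omega$ and $D=\mathcal P_\Omega M+b\,e_ie_j^T$. Given $T$ and $\eta>0$, the following holds for all sufficiently large $b$. For every nondecreasing schedule, even one chosen with knowledge of $D$,
$$\Pr\Big[\min_{1\le k\le T}\|L_k-M\|_2\ge\sigma_2(M)\Big]\ge1-\eta-2Te^{-d_0/2}.$$

Appendix A proves both statements.

### 3.3. Other Completions

**Theorem 4.** Run Algorithm 1 from the published start, and let $B$ be the 0/1 matrix of $\Omega$.

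**(a)** Use standard completion. If $\lambda\ge1.1\|E^TB\|_2+1$, then $L_k=0$ for all $k$ and all data. In particular, $\lambda\ge1.1\sqrt{dn}+1$ suffices.

**(b)** Use standard completion, with $m=n$ and $\lambda=\sqrt n$. Let $M_{ij}=\langle a_i,b_j\rangle$ for independent standard Gaussian vectors in $\mathbb R^r$, and observe each entry independently with probability $p$. Fix $r,d,p$ and condition on $a_1,\dots,a_d$. Let $\Psi$ be the Gram matrix of these $d$ vectors after normalization. If
$$1.21\big(p(1-p)+p^2\|\Psi\|_2\big)<1,$$
then, with probability tending to one as $n\to\infty$, $L_k=0$ for all $k$.

**(c)** Suppose that the Q factors returned for the zero matrix form any sequence independent of the data. Let $D=\mathcal P_\Omega(x\mathbf 1^T)$, with $x$ uniform on $\{\pm1\}^m$. If $d_0\ge d$ and $p\geq 0$ satisfy
$$\lambda\ge2.1\big(\|B-pJ\|_2+2p\sqrt{d_0n}\big),$$
then $L_1=\dots=L_T=0$ with probability at least $1-Te^{-d_0/2}$.

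The proof is in Appendix B.

For the width $d=\lfloor1.2r\rfloor$ recommended in [1], $\|\Psi\|_2\to(1+\sqrt{1.2})^2<4.4$ in probability as $r\to\infty$. The condition in (b) then holds for every $p\le1/3$. Thus, when $n\to\infty$ and then $r\to\infty$, the default method returns zero on a typical noiseless matrix with a third of its entries observed.

### 3.4. Connections to Existing Approaches

The closest works are [1], its predecessor [2], and the tensor version of Jiang and Ng [3]. Each gives an upper bound on suboptimality. We know of no earlier lower bound on the width of this iteration beyond the trivial $d\ge r$. The Procrustes update of [2] also satisfies the range condition in (2), so our results apply when it replaces QR under the same completion rule.

Lin, Chen and Ma [7] show that the SVD-based iteration for robust PCA can fail if $\sum1/\alpha_k<\infty$. They also show that it converges for nondecreasing penalties with $\sum1/\alpha_k=\infty$. Our bounds hold for constant penalties too, so the obstruction is a different one.

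Other lower bounds for factorized models construct spurious critical points or local minima [8, 9, 10]. The local geometry of factorized robust PCA is studied in [11]. Theorem 2 instead concerns the trajectory, and it holds for every data matrix.

Our tools are standard: Gaussian estimates from randomized linear algebra [12, 13], the ADMM energy identity [14], and the dual certificate of Candès and Recht [15].

## 4. A Matching Upper Bound

Fix $r\le d$, $p\in(0,1)$ and $\gamma>0$. Let $m=n\to\infty$ and $\lambda=\sqrt n$. Let $M=M_n$ have rank $r$ and satisfy
$$\|M\|_\infty\le1,\qquad\sigma_r(M)\ge\gamma n,\qquad E^TMM^TE/n\to K,$$
where $K$ has nonzero eigenvalues $\kappa_1\ge\dots\ge\kappa_r>0$. Include each entry in $\Omega$ independently with probability $p$, and put $D=\mathcal P_\Omega M$.

**Theorem 5.** Run Algorithm 1 with $V_0=0$ and standard completion. With probability tending to one, $M$ is the unique minimizer of (1) and the following statements hold.

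**(a)** Let $M$ have entries $\pm1$, and let $a\ge2.1$. If $a^2\big(p(1-p)+p^2\kappa_1\big)<1$, then every schedule with $\alpha_0\le a$ gives $L_k=0$ for all $k$.

**(b)** Let $M$ have entries $\pm1$. Fix, independently of $n$, a nondecreasing and eventually constant schedule with $\alpha_0=a$. If $a^2\big(p(1-p)+p^2\kappa_r\big)>1$, then $L_k\to M$.

**(c)** For general $M$, suppose that $\kappa_r\ge50/p^2$. Then $L_k\to M$ under a schedule that depends only on $p$ and has $\alpha_0=0.15$.

The proof is in Appendix C.

For example, let $M=J_{n/r}\otimes\mathsf H_r$, where $\mathsf H_r$ is a Hadamard matrix and $r$ divides $d$. Then $\kappa_1=\kappa_r=d/r$. For the schedules in (b) with $a\ge2.1$, parts (a) and (b) meet at
$$d^\ast=r\,\frac{a^{-2}-p(1-p)}{p^2}.$$
Below this width every iterate is zero. Above it the iterates converge to $M$.

More generally, consider matrices with $\kappa_r\ge d/(2r)$ and schedules with $\alpha_0\le2.1$. Width $\lceil100r/p^2\rceil$ always suffices by (c). For $p\le0.1$, the example fails at every width $r\le d\le r/(8p^2)$, since in general $\kappa_1=\lceil d/r\rceil$. Hence $r/p^2$ is the correct order for this class.

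## 5. Consequences

### 5.1. Suboptimality

Theorem 11 of [1] asserts that $f^*\le f^0+c_1\varepsilon_1+mn\varepsilon$ when $d\ge r$. Here $f^*$ is the value returned, $f^0$ is the optimum, and $\varepsilon$ is the feasibility tolerance. The quantity $\varepsilon_1$ equals $\alpha_k\|S_{k+1}-S_k\|_2$ at the last step. For fixed data, $c_1$ stays bounded while the growth factor $\rho\le1.1$ stays away from 1.

Take $D=J$ fully observed, $d\le m/5$ and $\lambda=1.1\sqrt{dn}+1<\sqrt{mn}$. The multiplier $\lambda J/\sqrt{mn}$ certifies that $J$ is optimal, so $r=1$ and $f^0=\lambda\sqrt{mn}$. With the published start and standard completion, Theorem 4(a) gives $L_k=0$. Hence $Y_k=\min\{t_k,1\}J$, where $t_k=\sum_{i<k}\alpha_i$.

For large $mn$, there are $j$ and $\rho_*\in(1,1.1]$ such that $t_j=1$ when $\rho=\rho_*$. Take $\rho$ slightly smaller, so that $t_j=1-\eta$, and take $\varepsilon<\eta\sqrt{mn}/\alpha_j$. The algorithm stops at iterate $j+2$, with $S=J$ and $\varepsilon_1=\rho\eta\sqrt{mn}$. Both error terms vanish as $\eta\to0$, whereas
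$$f^*/f^0=\sqrt{mn}/\lambda\ge\sqrt{m/d}\,/\,2.1.$$
Theorems 10 and 11 of [1] therefore fail as stated, and any repaired version must lose a factor of this order. The gap is in the proof of Lemma 9 there, which treats $U_{k+1}$ as spanning the column space of $P_k$.

### 5.2. Tuning the Regularization Parameter

There are instances on which every $\lambda$ that makes the model correct requires linear width. Let $m=n$, and let $D=J+\mathbf 1_I\mathbf 1_I^T$ be fully observed, with $|I|=s<n/2$. This is a rank-one matrix with one corrupted patch.

If $J$ minimizes (1), some matrix of spectral norm at most $\lambda$ equals 1 on $I\times I$. Hence $\lambda\ge s$.

Conversely, $J$ is optimal for $s<\lambda<n$. To see this, let $v$ equal 1 on $I$ and $-s/(n-s)$ elsewhere. Then $(\lambda/n)J+(1-\lambda/n)vv^T$ is a certificate: it equals 1 on the patch, its entries lie in $[-1,1]$, $v\perp\mathbf 1$, and its second term has norm $s(n-\lambda)/(n-s)<\lambda$.

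Under the conventions of Theorem 4(a), every $\lambda\ge s$ gives the output zero unless $d>(s-1)^2/(1.21n)$. This is $\Omega(n)$ when $s$ is a fixed fraction of $n$.

### 5.3. Complexity

Convex CPCP with $\lambda=\sqrt m$ recovers an incoherent matrix of bounded rank, with $O(m)$ random outliers, from $q=O(m\log^2m)$ measurements [6]. Take $m=25n$, the published start and random completion. By Theorem 2, Algorithm 2 then needs $d=\Omega(n/\log^2n)$ to leave zero in polynomially many iterations. At that width, its $O(mnd)$ factor updates save at most a factor $O(\log^2n)$ over a full SVD.

## 6. Conclusions

The width of RBF must grow as the data become sparser, even when the solution has rank one. In the setting of Section 4, the necessary and sufficient order is $r/p^2$.

The lower bounds use the fact that the next QR step receives the thresholded factor. They do not apply to variants that pass on $P_k^TU_{k+1}$ instead, or that compute the spare columns from the residual. The upper bound is for uncorrupted data and an initial penalty of constant order, and it gives no final convergence rate. We leave open the CPCP lower bound for square matrices.

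## Appendix A: Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* We first bound the multipliers. In RMC, $Y_k$ is supported on $\Omega$ and has entries in $[-1,1]$. Hence
$$\|Y_k\|_F\le\sqrt{pmn},\qquad\|Y_k\|_2\le p\sqrt{mn},$$
where the second bound is Schur's test.

In CPCP, (4) gives $Y_k\in Q$ and $\|Y_k\|_F\le\sqrt{mn}$. For fixed unit vectors $u,v$, concentration on the sphere [13] gives
$$\Pr\big[\|\mathcal P_Q(uv^T)\|_F>(\sqrt q+t)/\sqrt{mn}\big]\le2e^{-c't^2}.$$
Take $t$ to be a large multiple of $\sqrt m$, and take a union bound over $1/4$-nets, which contain at most $9^{m+n}$ pairs. For $Y\in Q$, the norm $\|Y\|_2$ is at most twice the maximum of $\langle Y,\mathcal P_Q(uv^T)\rangle$ over these pairs. Outside a set of $Q$ of probability $e^{-m}$, we conclude that $\|Y_k\|_2\le C\sqrt q$ for all data and all $k$.

By (5), $Z_k$ satisfies the same bounds multiplied by 3.2.

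Now condition on the past, and let $s=\operatorname{rank}(P_kV_k)$. If $s=d$, the rank cannot increase. Otherwise we may take $F_k=\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ has $d-s$ independent standard Gaussian columns in a space of dimension $m-s$. The Chevet–Gordon inequalities and Gaussian concentration [12, 13] show that each of the following fails with probability at most $e^{-t^2/2}$:
$$\|\Gamma^TZ_k\|_2\le\|Z_k\|_F+(\sqrt d+t)\|Z_k\|_2,$$
$$\sigma_{\min}(\Gamma)\ge\sqrt{m-s}-\sqrt{d-s}-t\ge\sqrt m-\sqrt d-t.$$
Take $t=\sqrt{d_0}$ and $c\le1/64$. Then
$$\|F_k^TZ_k\|_2\le\frac4{3\sqrt m}\big(\|Z_k\|_F+2\sqrt{d_0}\,\|Z_k\|_2\big).$$

In both settings the first term is at most $0.86\lambda$. The second is at most $8.6\,p\sqrt{d_0n}$ for RMC and $8.6\,C\sqrt{d_0q/m}$ for CPCP. Both are at most $0.14\lambda$ when $c$ is small. Lemma 1(3) and a union bound give the monotonicity of the rank.

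Finally, $\sigma_i(U_1^TP_0)\le\sigma_i(P_0)$. With the published start, $\alpha_0\|P_0\|_2\le1\le\lambda$. ∎

*Proof of Corollary 3.* We have $\sigma_2(D)\le\|M\|_F$. If $\lambda/\alpha_0\ge\|M\|_F$, Theorem 2 gives $\operatorname{rank}L_k\le1$ for $k\le T$, and the claim follows.

Otherwise, $1/\alpha_k<\|M\|_F/\lambda$ for all $k$. Lemma 1 and (5) give
$$\|L_1\|_2\ge b\|U_1^Te_i\|-2\|M\|_F,\qquad\|L_{k+1}-L_k\|_2\le(2\|Z_k\|_2+\lambda)/\alpha_k\quad(k\ge1).$$
The last expression is bounded independently of $b$ and of the schedule. The variable $\|U_1^Te_i\|$ is almost surely positive, and its law does not depend on $b$. For large $b$, with probability at least $1-\eta$, we thus have $\|L_k\|_2\ge2\|M\|_2$ for $1\le k\le T$. ∎

## Appendix B: Proof of Theorem 4

Let $t_k=\sum_{i<k}\alpha_i$, and suppose that $L_0=\dots=L_k=0$. Then $Y_k=\operatorname{clip}(t_kD)$. Moreover, $\alpha_kP_k=\phi_k(D)$ entrywise, where $\phi_0(x)=\alpha_0x$ and
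$$\phi_k(x)=\operatorname{clip}(t_kx)+\frac{\alpha_k}{\alpha_{k-1}}\big(\operatorname{clip}(t_kx)-\operatorname{clip}(t_{k-1}x)\big)\qquad(k\ge1).$$
These functions are odd. If $0\le x\le1/t_k$, then $\phi_k(x)=t_{k+1}x$. If $x>1/t_k$, then $0\le\phi_k(x)\le t_{k+1}/t_k$. Since $t_{k+1}\le\alpha_0+1.1t_k$ and $t_k\ge\alpha_0$,
$$|\phi_k(x)|\le1.1+\min\{\alpha_0|x|,1\}\qquad(k\ge1).\tag{6}$$
By induction, it suffices to prove that $\|U_{k+1}^T\phi_k(D)\|_2\le\lambda$.

**(a)** Entrywise, $|\phi_k(D)|\le1.1B+\alpha_0|D|$. Therefore $\|E^T\phi_k(D)\|_2\le1.1\|E^TB\|_2+1$.

**(b)** The case $k=0$ is immediate. The columns of $E^TD$ are independent copies of $(\omega_ix_i)_{i\le d}$, where $x_i=\langle a_i,b\rangle$ and the $\omega_i$ are independent Bernoulli variables.

The functions $\omega_i\omega_j\operatorname{clip}(sx_i)\operatorname{clip}(tx_j)$ are bounded and continuous in $(s,t)$ on the compact set $[0,\infty]^2$. Their empirical means therefore converge uniformly in $(s,t)$ [16]. Consequently, uniformly in $k\ge1$,
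$$\tfrac1nE^T\phi_k(D)\phi_k(D)^TE=p^2\Phi+p(1-p)\operatorname{diag}\Phi+o(1).$$
Here $\Phi_{ij}=\mathbb E\,\phi_k(x_i)\phi_k(x_j)$, with the function $\phi_k$ held fixed. Since $\alpha_0\to0$ in probability, (6) gives $\Phi_{ii}\le1.21+o(1)$.

Expand $g\mapsto\phi_k(\|a_i\|g)$ in orthonormal Hermite polynomials. The constant term vanishes, so
$$\Phi=\sum_{l\ge1}C_l\Psi^{\circ l}C_l,$$
where the $C_l$ are diagonal and $\sum_lC_l^2=\operatorname{diag}\Phi$. By the Schur product theorem, $(\|\Psi\|_2I-\Psi)\circ\Psi^{\circ(l-1)}\succeq0$. Thus $\Psi^{\circ l}\preceq\|\Psi\|_2I$, and $\Phi\preceq\|\Psi\|_2\operatorname{diag}\Phi$. The hypothesis now gives $\|E^T\phi_k(D)\|_2^2<n$ for all $k$.

**(c)** Here $D=\operatorname{diag}(x)B$ and $\phi_k(D)=\phi_k(1)D$, with $0\le\phi_k(1)\le2.1$. For any fixed $F$ with $d$ orthonormal columns,
$$\|F^TD\|_2\le p\sqrt n\,\|F^Tx\|+\|B-pJ\|_2.$$
If $g$ is standard Gaussian in $\mathbb R^d$, then
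$$\mathbb E\,e^{\|F^Tx\|^2/4}=\mathbb E\,e^{\langle Fg,x\rangle/\sqrt2}\le\mathbb E\,e^{\|g\|^2/4}=2^{d/2}.$$
Hence $\Pr[\|F^Tx\|>2\sqrt{d_0}]\le e^{-d_0/2}$. A union bound over the $T$ factors finishes the proof. ∎

## Appendix C: Proof of Theorem 5

Let $M=\bar U\Sigma\bar V^T$ be a compact SVD, and let $\mathcal T=\{\bar UA^T+B\bar V^T:A,B\in\mathbb R^{n\times r}\}$. Implied constants may depend on the fixed parameters and the schedule, but not on $n$ or $k$. We first give three lemmas.

**Lemma 6.** With probability tending to one:

1. $N=D-pM$ satisfies $\|N\|_2=O(\sqrt n)$.
2. Every $A\in\mathcal T$ satisfies $\langle A,\mathcal P_\Omega A\rangle\ge\frac p2\|A\|_F^2$ and $\|A\|_\infty=O(n^{-1/2})\|A\|_F$.
3. $E^TMD^TE/n=pK+o(1)$ and $E^TDD^TE/n=K'+o(1)$, where $K'=p^2K+p(1-p)\operatorname{diag}K$.
4. There is $Y^\star$ supported on $\Omega$, with $\|Y^\star\|_\infty\le\frac12$ and $\|Y^\star\|_F=O(\sqrt n)$, such that for all $L$,
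$$\lambda\|L\|_*-\lambda\|M\|_*-\langle Y^\star,L-M\rangle\ge\tfrac\lambda2\|\mathcal P_{\mathcal T^\perp}L\|_*.\tag{7}$$

*Proof.* An $n\times n$ matrix with independent centered entries bounded by $b$ has norm $O(b\sqrt n)$ with probability tending to one [13]. This proves part 1.

The rows of $\bar U$ and $\bar V$ have norm at most $1/(\gamma\sqrt n)$, which gives the entrywise bound in part 2. For such bounded coherence and fixed $p,r$, Theorem 4.1 of [15] gives $\|\mathcal P_{\mathcal T}\mathcal P_\Omega\mathcal P_{\mathcal T}-p\mathcal P_{\mathcal T}\|\to0$ in probability. This proves the rest of part 2. Part 3 follows from Chebyshev's inequality.

For part 4, put $\Xi=\bar U\bar V^T$. Its entries are $O(1/n)$, so $\|\Xi-\mathcal P_\Omega\Xi/p\|_2=O(n^{-1/2})$. By part 2, there is $A\in\mathcal T$ with
$$\mathcal P_{\mathcal T}\mathcal P_\Omega A=\mathcal P_{\mathcal T}(\Xi-\mathcal P_\Omega\Xi/p),\qquad\|A\|_F=O(n^{-1/2}),\qquad\|A\|_\infty=O(1/n).$$
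Set $Y^\star=\lambda\mathcal P_\Omega(\Xi/p+A)$. Then $\|Y^\star\|_\infty=O(n^{-1/2})$, $\mathcal P_{\mathcal T}Y^\star=\lambda\Xi$ and $\|\mathcal P_{\mathcal T^\perp}Y^\star\|_2=O(1)\le\lambda/2$. Inequality (7) follows from $\|L\|_*\ge\langle\Xi,L\rangle+\|\mathcal P_{\mathcal T^\perp}L\|_*$. ∎

We will compare the algorithm with a scalar recursion. Let $\ell_1=y_0=0$ and $y_1=\operatorname{clip}(\alpha_0)$. For $k\ge1$, put
$$z_k=y_k+\frac{\alpha_k}{\alpha_{k-1}}(y_k-y_{k-1}),\quad\ell_{k+1}=\ell_k+\frac{pz_k}{\alpha_k},\quad y_{k+1}=\operatorname{clip}\big(y_k+\alpha_k(1-\ell_{k+1})\big).\tag{8}$$

**Lemma 7.** For a nondecreasing and eventually constant schedule, $\inf_{k\ge2}\ell_k>0$, and $(\ell_k,y_k)\to(1,0)$ geometrically.

For each $p$, there is also a schedule with $\alpha_0=0.15$ for which these conclusions hold and clipping never occurs. It is nondecreasing from $k=1$ onward and eventually constant.

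*Proof.* Put $\epsilon_k=1-\ell_k$, $w_k=y_k/\alpha_k$, $w_k'=y_{k+1}/\alpha_k$ and $s_{k+1}=\epsilon_{k+1}+w_k-w_k'$. Then
$$\epsilon_{k+1}=(1-p)\epsilon_k+p(s_k-w_k),\qquad s_{k+1}w_k'=|s_{k+1}|/\alpha_k.$$
Let $g_k=(1-p)\epsilon_k^2+p(s_k^2+w_k^2)$. Convexity and $s_kw_k\ge0$ give $\epsilon_{k+1}^2\le g_k$. If $\alpha_{k+1}\ge\alpha_k$, expanding the squares gives
$$g_k-g_{k+1}\ge(1-p)(\epsilon_k-\epsilon_{k+1})^2+p(s_k-\epsilon_{k+1})^2+2p|s_{k+1}|/\alpha_k.\tag{9}$$
When $s_k=s_{k+1}=0$, we also have
$$(1-p)\epsilon_{k+1}^2+p(w_k')^2=(1-p)g_k.\tag{10}$$

For a nondecreasing schedule, $g_1\le1$ and $\ell_2>0$. By (9), $g_2\le1-(1-p)\ell_2^2<1$. Thus $\ell_k\ge1-\sqrt{g_2}>0$ for $k\ge3$. Summing (9) shows that $s_k,\epsilon_k\to0$, and hence $w_k\to0$. Clipping eventually stops, after which (10) gives geometric convergence.

For the second assertion, we analyze the recursion without clipping and check that $|y_k|<1$. If $p\ge0.04$, take $\alpha_k=0.15$. Then $g_k\le1$ and $|y_k|\le0.15/\sqrt p<1$, and the first assertion applies.

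If $p<0.04$, take $\alpha_k=\sqrt p/2$ for $1\le k<j$ and $\alpha_k=1.1\sqrt p/2$ for $k\ge j$. Here $j$ is the first index with $\epsilon_j\le\sqrt p$. By (10), $g_k\le g_1\le1.09$, so $|y_k|<1$.

For $k<j$, both $\epsilon_k$ and $w_k$ are positive, and $\epsilon_{k+1}\le(1-p)\epsilon_k$. Hence $j$ is finite, $\ell_k\ge p$ for $2\le k\le j$, and $\epsilon_j\ge-pw_{j-1}\ge-\sqrt{1.09p}$. It follows that
$$g_j\le1.09p+1.09/1.21<1.$$
The remaining claims follow from $\epsilon_{k+1}^2\le g_k$ and (10). ∎

Write $X_k=D-S_k$, $W_k=Y_k/\alpha_k$ and $W_k'=Y_{k+1}/\alpha_k$. Then
$$P_k=X_k+W_k,\qquad X_{k+1}-W_k'=L_{k+1}-W_k.\tag{11}$$

**Lemma 8.** Any matrices satisfying the linear relations (11) satisfy
$$\begin{aligned}&\|X_k\|_F^2+\|W_k\|_F^2-\|X_{k+1}\|_F^2-\|W_k'\|_F^2\\&\qquad=\|X_k-L_{k+1}\|_F^2+2\langle P_k-L_{k+1},L_{k+1}\rangle-2\langle W_k',X_{k+1}\rangle.\end{aligned}\tag{12}$$
For the iterates of Algorithm 1 and all scalars $\beta,\beta'$,
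$$|\langle R_k,M\rangle|\le\frac{\|R_k\|_2}{\gamma n}\,\|\mathcal P_{\mathcal T}(M-\beta'L_{k+1})\|_F\,\|\mathcal P_{\mathcal T}(M-\beta L_k)\|_F.\tag{13}$$

*Proof.* Square the second relation in (11) and expand to obtain (12). By Lemma 1(2),
$$\langle R_k,M\rangle=\big\langle R_k,(M-\beta'L_{k+1})\bar V\Sigma^{-1}\bar U^T(M-\beta L_k)\big\rangle.$$
Bound the trace norm of the product using $\|A\bar V\|_F\le\|\mathcal P_{\mathcal T}A\|_F$ and $\|\bar U^TA\|_F\le\|\mathcal P_{\mathcal T}A\|_F$. ∎

*Proof of Theorem 5.* We work on the event of Lemma 6. By (7),
$$f(L)-f(M)\ge\tfrac12\|\mathcal P_\Omega(L-M)\|_1+\tfrac\lambda2\|\mathcal P_{\mathcal T^\perp}L\|_*.$$
By Lemma 6(2), the right side vanishes only at $L=M$. This proves uniqueness.

For a sign matrix, $K'=p^2K+p(1-p)I$. While the iterates are zero, (6) gives $\alpha_kP_k=\phi_k(1)D$ with $0\le\phi_k(1)\le\max\{\alpha_0,2.1\}\le a$. Lemma 6(3) then proves (a).

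We prove (b) and (c) together, using the schedules of Lemma 7. Define $\tilde L_k=\ell_kM$ and $\tilde Y_k=y_kD$. Define the other tilded variables by the formula for $S$ in (3) and by (11). The $Y$-update in (3) holds exactly for this reference sequence: in (b) because $M$ is a sign matrix, and in (c) because nothing is clipped. Moreover,
$$\tilde P_k=\ell_{k+1}M+z_kN/\alpha_k.\tag{14}$$

**Step 1: the first two iterations.** In both cases, the $r$th eigenvalue of $K'$ exceeds both $\alpha_0^{-2}$ and $p(1-p)$. Since $U_1=E$, the range of $V_1$ contains the top $r$ right singular vectors of $E^TD$. Collect them in $\hat V$.

Let $u$ be a unit vector in the corresponding left singular space, and put $v=D^TEu$. Lemma 6(3) and $\operatorname{diag}K\preceq I$ give $u^TKu=\Omega(1)$. Therefore
$$\langle M^TEu,v\rangle=n\big(p\,u^TKu+o(1)\big)=\Omega(n).$$
Both vectors have norm at most $\sqrt{dn}$, and $M^TEu\in\operatorname{range}\bar V$. Hence $\sigma_r(\bar V^T\hat V)=\Omega(1)$.

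Next, $\|L_1\|_F\le\sqrt{dn}$. Since clipping is nonexpansive, (14) gives $\|P_1-\ell_2M\|_2=O(\sqrt n)$. From $(I-U_2U_2^T)P_1\hat V=0$ and the bound on $\sigma_r(\bar V^T\hat V)$, we get $\|(I-U_2U_2^T)M\|_2=O(\sqrt n)$. Thus $\|R_1\|_2=O(\sqrt n)$.

The matrix $L_2-\ell_2M=P_1-\ell_2M-R_1-G_1$ has rank at most $2d$, so its Frobenius norm is $O(\sqrt n)$. Setting
$$\Delta_k^2=\|X_k-\tilde X_k\|_F^2+\|W_k-\tilde W_k\|_F^2,$$
we conclude that $\Delta_1,\Delta_2=O(\sqrt n)$.

**Step 2: tracking the scalar recursion.** Let $k_0=\lfloor\log^2n\rfloor$. We show by induction that $\Delta_k\le n^{0.6}$ for $k\le k_0$. Assume this up to some $k\ge2$.

By (11) and (14), $\|L_k-\ell_kM\|_F$ and $\|P_k-\ell_{k+1}M\|_2$ are $O(n^{0.6})$. Lemma 1(2) with $\beta=\ell_{k+1}/\ell_k$ gives $\|R_k\|_2=O(n^{0.6})$. As in Step 1, it follows that $\|L_{k+1}-\ell_{k+1}M\|_*=O(n^{0.6})$.

Apply (12) to the difference of the two sequences. Its last term is nonnegative, by monotonicity of the subdifferential of $\|\mathcal P_\Omega(\cdot)\|_1$. Since $\alpha_{k+1}\ge\alpha_k$,
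$$\Delta_{k+1}^2\le\Delta_k^2-2\big\langle R_k+G_k-z_kN/\alpha_k,\ L_{k+1}-\ell_{k+1}M\big\rangle.$$
The terms with $G_k$ and $N$ are $O(n^{1.1})$. The term with $R_k$ is $O(n^{0.8})$, by $\langle R_k,L_{k+1}\rangle=0$ and (13) with $\beta=1/\ell_k$ and $\beta'=1/\ell_{k+1}$. Thus $\Delta_{k+1}^2=O(kn^{1.1})$, which closes the induction for large $n$.

**Step 3: exact convergence.** From $k_0-1$ onward the penalty is a constant $\alpha$. Put
$$H_k=\|X_k-M\|_F^2+\|W_k-Y^\star/\alpha\|_F^2,\qquad e_k=\|\mathcal P_{\mathcal T}(L_k-M)\|_F,$$
$$\delta_k=\|W_{k+1}-W_k\|_F^2+\big(\lambda\|\mathcal P_{\mathcal T^\perp}L_{k+1}\|_*+\|\mathcal P_\Omega S_{k+1}\|_1\big)/\alpha.$$
Step 2 and Lemma 7 show that $H_{k_0-1}$, $H_{k_0}$ and $e_{k_0}^2$ are $O(n^{1.2})$.

Apply (12) to the difference between the iterates and the constant sequence $X=L=M$, $W=Y^\star/\alpha$. We bound its three terms.

- We have $X_k-L_{k+1}=(S_{k+1}-S_k)+(W_{k+1}-W_k)$, and the two summands have a nonnegative inner product. So the first term is at least $\|W_{k+1}-W_k\|_F^2$.
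- By Lemma 1 and (7), the second is at least $(\lambda/\alpha)\|\mathcal P_{\mathcal T^\perp}L_{k+1}\|_*-2\langle R_k,M\rangle$.
- The third equals $(2/\alpha)\langle Y_{k+1}-Y^\star,S_{k+1}\rangle$, which is at least $\|\mathcal P_\Omega S_{k+1}\|_1/\alpha$.

Therefore
$$H_{k+1}+\delta_k\le H_k+2|\langle R_k,M\rangle|.\tag{15}$$

Let $A=\mathcal P_{\mathcal T}(M-L_{k+1})$. By (3),
$$\mathcal P_\Omega A=W_{k+1}-W_k+\mathcal P_\Omega S_{k+1}+\mathcal P_\Omega\mathcal P_{\mathcal T^\perp}L_{k+1}.$$
Take the inner product with $A$ and use both bounds in Lemma 6(2). Since $\lambda=\sqrt n$,
$$e_{k+1}=O\big(\sqrt{\delta_k}+\delta_k/\sqrt n\big).\tag{16}$$

Suppose that $H_j\le n^{1.3}$ for $k_0-1\le j\le k$, where $k\ge k_0$. For $k_0\le j\le k$, (11) and Lemma 1 show that $e_j$, $\|R_j\|_2$ and $e_{j+1}$ are $O(n^{0.65})$. Then (16) and (13) give
$$e_{j+1}^2=O(n^{0.15})\,\delta_j,\qquad|\langle R_j,M\rangle|=O(n^{-0.35})(e_j^2+e_{j+1}^2).$$
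Summing (15), we obtain
$$H_{k+1}+\big(1-O(n^{-0.2})\big)\sum_{j=k_0}^k\delta_j\le H_{k_0}+O(n^{-0.35})\,e_{k_0}^2=O(n^{1.2}).$$
For large $n$, the bound $H_k\le n^{1.3}$ therefore persists for all $k$, and $\sum_k\delta_k<\infty$. Hence $\mathcal P_{\mathcal T^\perp}L_k\to0$, and (16) gives $e_k\to0$. Thus $L_k\to M$. ∎
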